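\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Hosp}{\mathcal{H}}
\newcommand{\rmax}{r_{\max}}

\title{A Short Proof of the Approximation Guarantee\\ for Occupancy-Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hospital Residents problem with sizes (HRS), agents and hospitals have strict preferences, and each agent takes up an integral number of positions at its hospital. Balasundaram, Krishnashree, Limaye and Nasre proved that running the Gale--Shapley algorithm once for each size, largest size first, gives a $(2+\rmax)$-approximation to the maximum-size occupancy-stable matching. Here $\rmax<1$ depends only on the agent sizes. Their analysis builds a system of alternating paths between the output and an optimal solution.

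We prove the same guarantee by comparing two sets of agents at one hospital at a time. The proof needs no alternating paths, and it makes no use of the stability of the optimal solution. It therefore shows that the output is within a factor $2+\rmax$ of the largest matching that respects the capacities, whether or not that matching is occupancy-stable.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the Hospital Residents (HR) problem, agents are assigned to hospitals of limited capacity, and each side ranks its acceptable partners on the other. Gale and Shapley~\cite{GS} showed that there is always a stable assignment, one from which no agent and hospital would jointly deviate. When an agent stands for a family or another indivisible group, it needs several positions at the same hospital. This leads to the Hospital Residents problem with sizes (HRS) of McDermid and Manlove~\cite{MM}.

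With sizes, a stable matching need not exist. Existence is restored if hospitals refuse every exchange that lowers their occupancy~\cite{BKLN,RM}. The resulting matchings are called occupancy-stable. They can fill different numbers of positions, and finding one that fills the most is NP-hard~\cite{BKLN,RM}. Balasundaram, Krishnashree, Limaye and Nasre~\cite{BKLN} gave an approximation algorithm for this problem with a ratio below $3$. In this note we give a short proof of their theorem, with the same algorithm, ratio and running time.

\subsection{Notation and problem definition}

We follow the notation of~\cite{BKLN}. An HRS instance is a bipartite graph $G=(\A\cup\Hosp,E)$ with $n$ vertices and $m$ edges. Each agent $a\in\A$ has a positive integer size $s(a)$, and each hospital $h\in\Hosp$ has a positive integer capacity $q(h)$. Each vertex $v$ has a strict preference order $\succ_v$ on its neighbours. For a set $X$ of agents, put $s(X)=\sum_{a\in X}s(a)$.

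For $M\subseteq E$, let $M(h)$ be the set of agents joined to $h$ in $M$, and call $O_M(h)=s(M(h))$ the \emph{occupancy} of $h$. The set $M$ is a \emph{matching} if no agent lies on two of its edges and $O_M(h)\le q(h)$ for all $h$. Its \emph{size} is $s(M)=\sum_h O_M(h)$. We write $M(a)$ for the hospital of $a$. If $a$ is unmatched then $M(a)=\bot$, which $a$ ranks below all its neighbours.

\begin{definition}[Occupancy-stable matching~\cite{MM,BKLN}]\label{def:occ}
An edge $(a,h)$ is an \emph{occupancy-blocking pair} for a matching $M$ if $h\succ_a M(a)$ and there is a possibly empty set $X\subseteq M(h)$, all of whose members $h$ ranks below $a$, with
\[
s(X)\le s(a)\qquad\text{and}\qquad s(M(h)\setminus X)+s(a)\le q(h).
\]
A matching with no such pair is \emph{occupancy-stable}.
\end{definition}

Let $s_1>\dots>s_k$ be the sizes that occur in $G$, and define
\[
\rmax=\max_{2\le j\le k}\frac{s_j-1}{s_{j-1}},
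\]
with $\rmax=0$ if $k=1$. Thus $0\le\rmax<1$. An agent whose size exceeds $s_j$ has size at least $s_{j-1}$. Hence, for any two agents $a$ and $c$,
\begin{equation}\label{eq:r}
s(a)<s(c)\quad\Longrightarrow\quad s(a)-1\le\rmax\cdot s(c).
\end{equation}

An HR instance is an instance in which all sizes are $1$. The only outside result we use is the classical existence theorem for this case.

\begin{fact}[Gale and Shapley~\cite{GS}; see also~\cite{GI}]\label{fact:GS}
Every HR instance has a matching $M$ that is \emph{stable}: for every edge $(a,h)$ with $h\succ_a M(a)$, the set $M(h)$ consists of exactly $q(h)$ agents, all ranked above $a$ by $h$. Such a matching can be found in linear time.
\end{fact}

Fact~\ref{fact:GS} remains true if some capacities are zero, since those hospitals can be left out.

\subsection{Our results}

\begin{theorem}\label{thm:main}
For every HRS instance $G$, one can compute in $O(m+n\log n)$ time an occupancy-stable matching $M$ such that
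\[
s(N)\le(2+\rmax)\cdot s(M)\qquad\text{for every matching $N$ in $G$.}
\]
\end{theorem}

Arithmetic on sizes and capacities is counted at unit cost. Taking $N$ to be a maximum-size occupancy-stable matching gives the approximation theorem~\cite[Theorem~10]{BKLN}, along with the existence theorem~\cite[Theorem~8]{BKLN}. Theorem~\ref{thm:main} is stronger in that $N$ need not be occupancy-stable.

The proof rests on one inequality (Lemma~\ref{lem:full}), from which both occupancy-stability and the ratio follow. For the ratio, we show that the agents that $N$ assigns to a hospital $h$ and that $M$ leaves unmatched have total size at most $(1+\rmax)\,O_M(h)$. We then sum over $h$.

\subsection{Related work}

Occupancy-stability was proposed by McDermid and Manlove~\cite{MM}. Delacr\'etaz~\cite{Del} studied it for sizes $1$ and $2$, under the name size-stability. Existence for arbitrary sizes was proved independently by Balasundaram et al.~\cite{BKLNconf} and by Rodr\'iguez and Manlove~\cite{RM}, who work in a more general course allocation model. Hu and Plaxton~\cite{HP} recently showed that deciding existence is NP-hard for the stronger notion of coalition stability. The first approximation ratio, $3-1/s_1$, appeared in~\cite{BKLNconf}. The full version~\cite{BKLN} improved it to $2+\rmax$, and we know of no other proof of that bound.

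The proof in~\cite{BKLN} compares the output $M$ with an optimal occupancy-stable matching $M^*$. A first-rejection argument shows that agents of size $s_1$ do at least as well in $M$ as in $M^*$. Injections between equal-sized agents of $M^*(h)$ and $M(h)$ are then joined, using the occupancy-stability of $M^*$, into edge-disjoint alternating paths. Each path leads from an agent unmatched in $M$ to a hospital that holds a strictly larger agent. The unmatched agent is charged to that hospital, whose capacity is at most $1+\rmax$ times its occupancy.

From~\cite{BKLN} we take the algorithm, the split of the agents according to whether $M$ matches them, and this last capacity estimate, which is the first case of Claim~\ref{cl:local}. The count in our second case also has a counterpart there, where it serves to define the injections. Our observation is that, at a hospital where the first case does not apply, all the agents to be paid for have a single size, so this count already pays for them. No charge has to move to another hospital. This removes the first-rejection argument, the injections, the paths and the regrouping of agents by endpoints.

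Without preferences, maximising $s(N)$ is the multiple knapsack problem with assignment restrictions. Dawande et al.~\cite{DKKSR} showed that simple greedy rules approximate it within a factor $3$. Charging unpacked items to the knapsack that holds them in an optimal solution is a standard device for greedy multiple knapsack algorithms (see also~\cite{CK}), and our summation follows that pattern.

\section{The algorithm}\label{sec:algo}

Algorithm~\ref{alg} is the algorithm of~\cite{BKLN} with the agents grouped by decreasing size. We write each round as an ordinary HR instance. It does not matter which stable matching is chosen in a round.

\begin{algorithm}[ht]
\caption{Largest size first~\cite{BKLN}}\label{alg}
\begin{algorithmic}[1]
\State $M\gets\emptyset$
\For{$i=1,\dots,k$}
\State let $G_i$ be the HR instance induced by the agents of size $s_i$ and their neighbours
\State give each hospital $h$ of $G_i$ the capacity $q_i(h)=\lfloor (q(h)-O_M(h))/s_i\rfloor$
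\State find a stable matching $M_i$ of $G_i$, and set $M\gets M\cup M_i$
\EndFor
\State \Return $M$
\end{algorithmic}
\end{algorithm}

Each agent takes part in one round, and the choice of $q_i$ maintains $O_M(h)\le q(h)$. So the output is a matching, which we denote by $M$ from now on. Sorting the agents by size takes $O(n\log n)$ time, after which one pass over the preference lists splits them among the instances $G_i$. Every edge lies in exactly one $G_i$, so by Fact~\ref{fact:GS} the rounds take $O(m+n)$ time in total.

For an edge $(a,h)$, consider the agents at $h$ that come before $a$, first by size and then by preference:
\[
B(a,h)=\{\,b\in M(h) : s(b)>s(a),\ \text{or}\ s(b)=s(a)\text{ and }b\succ_h a\,\}.
\]
If $a$ would like to move to $h$, these agents alone leave no room for it.

\begin{lemma}\label{lem:full}
If $(a,h)\in E$ and $h\succ_a M(a)$, then $s(B(a,h))+s(a)>q(h)$.
\end{lemma}

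\begin{proof}
Let $s(a)=s_i$. Let $L$ be the occupancy of $h$ just before round $i$, which is the total size of the agents in $M(h)$ larger than $a$. Since $M_i$ is stable and $M_i(a)=M(a)$, in round $i$ the hospital $h$ receives exactly $q_i(h)$ agents, all ranked above $a$. Hence
\[
s(B(a,h))+s(a)=L+s_i\left(\left\lfloor\frac{q(h)-L}{s_i}\right\rfloor+1\right)>q(h).\qedhere
\]
\end{proof}

\subsection{Occupancy-stable matchings}

\begin{lemma}\label{lem:stable}
$M$ has no occupancy-blocking pair.
\end{lemma}

\begin{proof}
Suppose that $(a,h)$ and $X$ satisfy Definition~\ref{def:occ}. Every agent of $X$ is ranked below $a$ by $h$ and has size at most $s(X)\le s(a)$. Thus $B(a,h)\subseteq M(h)\setminus X$, and Lemma~\ref{lem:full} gives $s(M(h)\setminus X)+s(a)>q(h)$, a contradiction.
\end{proof}

\noindent\textbf{Approximation guarantee.} We first bound what is lost at a single hospital.

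\begin{claim}\label{cl:local}
Let $h$ be a hospital, and let $U$ be a set of neighbours of $h$ that are unmatched in $M$, with $s(U)\le q(h)$. Then $s(U)\le(1+\rmax)\,O_M(h)$.
\end{claim}

\begin{proof}
We may assume $U\ne\emptyset$. For each $u\in U$ we have $h\succ_u M(u)$ and $s(u)\le q(h)$, so $B(u,h)\neq\emptyset$ by Lemma~\ref{lem:full}. Hence $M(h)$ is non-empty, and a largest agent $c$ of $M(h)$ is at least as large as every agent of $U$. Let $a$ be a smallest agent of $U$, and put $B=B(a,h)$.

\begin{itemize}
\item Suppose $s(a)<s(c)$. By Lemma~\ref{lem:full}, integrality and~\eqref{eq:r},
\[
s(U)\le q(h)\le s(B)+s(a)-1\le O_M(h)+\rmax\cdot s(c)\le(1+\rmax)\,O_M(h).
\]

\item Suppose $s(a)=s(c)$. Every agent of $U\cup B$ has size between $s(a)$ and $s(c)$, so $s(U)$ and $s(B)$ are both multiples of $s(a)$. Lemma~\ref{lem:full} gives $s(U)\le q(h)<s(B)+s(a)$. Therefore $s(U)\le s(B)\le O_M(h)$.\qedhere
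\end{itemize}
\end{proof}

\begin{lemma}\label{lem:approx}
Every matching $N$ in $G$ satisfies $s(N)\le(2+\rmax)\,s(M)$.
\end{lemma}

\begin{proof}
Let $U_h$ be the set of agents in $N(h)$ that are unmatched in $M$. Then $s(U_h)\le q(h)$, so Claim~\ref{cl:local} applies to $U_h$. All other agents matched in $N$ are also matched in $M$, and so have total size at most $s(M)$. Thus
\[
s(N)\le s(M)+\sum_{h}s(U_h)\le s(M)+(1+\rmax)\sum_h O_M(h)=(2+\rmax)\,s(M).\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:stable} and~\ref{lem:approx} and the running time bound above.

\bigskip
\noindent\textbf{Discussion:} The ratio is attained even when $N$ is occupancy-stable. For an integer $t\ge1$, consider the instance below, with sizes in parentheses and capacities in brackets. The case $t=2$ is the tight example of~\cite{BKLN}.
\begin{align*}
(t+1)\ a_1&: h_1\succ h_2 & (t)\ a_2&: h_1 & (t)\ a_3&: h_1\\
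{}[2t]\ h_1&: a_2\succ a_3\succ a_1 & [t+1]\ h_2&: a_1
\end{align*}
Algorithm~\ref{alg} returns $\{(a_1,h_1)\}$, of size $t+1$. The matching $\{(a_1,h_2),(a_2,h_1),(a_3,h_1)\}$ is occupancy-stable and has size $3t+1$. The quotient is $2+\frac{t-1}{t+1}=2+\rmax$, which tends to $3$. A constant ratio below $3$ for arbitrary sizes would therefore need a different algorithm.

\end{document}
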